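\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newcommand{\cut}{\operatorname{cut}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}

\title{The Unconstrained Traveling Tournament Problem\\ is NP-hard on a Circle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The unconstrained Traveling Tournament Problem is strongly NP-hard for teams at arbitrarily spaced points of a circle. It is also strongly NP-hard in the plane, with distances rounded to integers, when teams may share a city and all cities but one lie on a line. The Traveling Salesman Problem is trivial in both settings.
\end{abstract}

\noindent\textit{Keywords:} Traveling Tournament Problem, NP-hardness, circular distances, circulant graphs

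\section{Introduction}

Is the Traveling Tournament Problem (TTP) hard only because it contains the Traveling Salesman Problem (TSP)? Easton, Nemhauser and Trick~\cite{ENT} raised this question in the paper that defined the TTP. To test it, they proposed instances with the teams on a circle, where the optimal tour is obvious. Hoshino and Kawarabayashi~\cite{HK} later added instances on a line. According to the survey~\cite{survey}, none of these instances with more than ten teams has been solved to optimality.

The known hardness proofs do not address the question. For the unconstrained version, UTTP, Bhattacharyya~\cite{Bha} proved NP-hardness, and Bendayan, Cheriyan and Cheung~\cite{BCC} proved APX-completeness. Both reductions start from $(1,2)$-TSP and recover a good tour from the travels of a single team. The hardness results for bounded trip length~\cite{TW,Cha,ZX} are also for general metrics. On the positive side, UTTP can be solved in polynomial time when all distances are equal~\cite{UR}, and it has a $2.25$-approximation algorithm when an optimal tour is supplied~\cite{IMM}.

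We show that UTTP is strongly NP-hard when the teams lie at arbitrarily spaced points of a circle. The same proof applies when teams may share a city and all cities but one are collinear. In our instances every team knows its best itinerary, and the difficulty lies entirely in making the itineraries fit together. The result concerns exact optimization with no bound on the trip length. It does not rule out a PTAS, and it does not cover the line or the evenly spaced benchmark instances.

The reduction rests on parity. Put an odd number $p$ of teams in one remote city. In a good schedule each visitor stays there for $p$ consecutive days, so the arrivals repeat with period $p$. A city always holds an even number of teams, and this forces the visitors to arrive in pairs, except on one day per period. The schedule therefore has to select about half of the residues modulo $p$ as arrival days. We arrange the other cities so that this selection causes detours, whose total length is the weight of a cut in a prescribed circulant graph.

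From~\cite{Bha,BCC} we take the idea of placing almost all teams in one city and scheduling them in groups. The embedding of a clique problem into a circulant graph by labels with distinct sums is due to Codenotti, Gerace and Vigna~\cite{CGV}.

\subsection{The Traveling Tournament Problem}

An instance has an even number $n$ of teams, a home city for each team, and integral metric distances between the cities. As in~\cite{BCC}, a city may be the home of several teams. A \emph{schedule} lasts $2n-2$ days. Every team plays once a day and visits every other team exactly once. A team starts at home, moves directly from the city of each game to the city of the next, and ends at home. The \emph{cost} of a schedule is the total distance covered.

UTTP asks for a schedule of minimum cost, with no limit on the number of consecutive home or away games. The optional \emph{no-repeaters} constraint forbids two teams to meet on consecutive days.

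A \emph{meeting} of two disjoint sets of $g$ teams lasts $g$ days, during which each team of one set plays each team of the other once. We use the standard round robins: an even number $k$ of participants need $k-1$ rounds, and an odd number $k$ need $k$ rounds, with each participant idle once.

\subsection{Strong NP-hardness and circulant graphs}

A problem is \emph{strongly NP-hard} if it stays NP-hard when its numbers are bounded by a polynomial in the size of the instance.

A \emph{weighted circulant graph} consists of an odd integer $p>100$ and a positive integer weight $w_\delta$ for each $\delta\in\Z_p\setminus\{0\}$. We write
\[
s=\frac{p-1}{2},\qquad W=\sum_\delta w_\delta,\qquad
\cut(A)=\sum_\delta w_\delta\,|A\triangle(A+\delta)|\quad(A\subseteq\Z_p).
\]
We rely on two classical results.

\begin{prop}[K\H{o}nig~\cite{Kon}]\label{konig}
The edges of a $d$-regular bipartite graph can be partitioned into $d$ perfect matchings.
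\end{prop}

\begin{prop}[Karp~\cite{Karp}]\label{karp}
Given a graph $G$ and an integer $k$, it is NP-complete to decide whether $G$ has a clique of size $k$.
\end{prop}

\section{Construction of a UTTP instance from a circulant graph}\label{construction}

Fix a weighted circulant graph. Place cities $V_1,\dots,V_{2p},O$ on a line in this order. Let $e_j$ be the segment from $V_j$ to the next city. Let $|V_j|$ be the number of teams of $V_j$, and put $P_j=|V_1|+\dots+|V_j|$ and $m=P_{2p}$. Take $|V_1|=p$. Choose the other sizes one at a time in $[p^2,p^2+2p)$ so that, for $\delta=1,\dots,p-1$,
\begin{equation}\label{residues}
2P_{2\delta}\equiv\delta \pmod p,\qquad
P_{2\delta+1}\equiv-P_{2\delta}\pmod{2p},\qquad
m\equiv0\pmod{2p}.
\end{equation}
The segments $e_{2\delta}$ and $e_{2\delta+1}$ have length $w_\delta$ and are called \emph{short}. The segments $e_1$ and $e_{2p}$ have length $M=200pmW$. Thus the line has length $R=2M+2W$.

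Let $g$ be the least integer with $g\ge40m$, $g\equiv1\pmod p$ and $2(p-1)\mid g$. It exists by the Chinese remainder theorem. Put
\[
K=2p(12gR+1),\qquad N=Kg,\qquad n=N+2g,\qquad \Lambda=nR .
\]
Note that $n/p>24g^2R$.

One more city, $H$, is the home of $p$ teams. Its distance to $V_1$ and to $O$ is $\Lambda$. Its distance to every other city lies in $[\Lambda,\Lambda+R]$; the exact values will be chosen in Section~\ref{hardness}. The remaining $n-m-p$ teams live in $O$ and are called \emph{hub teams}. The tour $O,V_{2p},\dots,V_1,H,O$ has length $\rho=2\Lambda+R$.

We first turn a cut into a schedule. For an integer $1\le\nu\le p/100$, call a set $A\subseteq\Z_p\setminus\{0\}$ \emph{$\nu$-alternating} if $|A|=s$ and, for some $c\in\{1,\dots,p-1\}$, the equality $\one_A(t)=\one_A(t+c)$ holds for at most $\nu$ residues $t$.

A \emph{route} assigns a city to each of $m+p$ consecutive days. It spends $p$ consecutive days in $H$, the first of which is its \emph{arrival day}, and it spends $|V_j|$ days in each $V_j$. Its length is measured starting and ending at $O$.

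\begin{lemma}\label{routes}
If $A$ is $\nu$-alternating, then there is a family of routes, invariant under shifts by $p$ days, with the following properties.
\begin{enumerate}
\item One route arrives on each day congruent to $0$ modulo $p$, two arrive on each day with residue in $A$, and none arrives on any other day.
\item On every day exactly $|V_j|$ routes are in $V_j$.
\item Each route has length at least $\rho$, and the $p$ routes of one period have total length at most $p\rho+\cut(A)+40\nu W$.
\end{enumerate}
\end{lemma}

\begin{proof}
Start with routes that follow the tour. An \emph{inbound} route visits $V_{2p},\dots,V_1,H$ in this order, and an \emph{outbound} route visits them in the reverse order. Use one route of each kind for every arrival day with residue in $A$. Use an inbound route, called \emph{solitary}, for every arrival day with residue $0$. These routes have length $\rho$ and satisfy property 1.

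Fix $j$ and write $P=P_j$. Let $D(t)$ be the number of routes in $V_1,\dots,V_j$ on day $t$, minus $P$. Then $D$ is a function on $\Z_p$ with sum zero. Counting the routes that enter and leave gives
\[
D(t)-D(t-1)=\Delta(t)+\one_{\{0\}}(t+P)-\one_{\{0\}}(t),
\qquad \Delta(t):=\one_A(t+P)-\one_A(t-P).
\]
Property 2 says that $D=0$ for every $j$. This already holds for $j=1$ and $j=2p$, where $p$ divides $P$. So let $e_j$ be one of the two short segments belonging to $\delta$. By~\eqref{residues}, $\Delta$ has $|A\triangle(A+\delta)|$ nonzero values. We shall write $D$ as a sum of \emph{terms} $\one_J-\one_I$, where $I$ and $J$ are cyclic intervals of equal length less than $p$, and cancel each term by a detour across $e_j$.

Link $t$ to $t+c$ whenever $\Delta(t+c)=-\Delta(t)\ne0$. As $c$ has odd order, the links split the support of $\Delta$ into paths. A path can end at $t$ only if $t+P$ or $t-P$ is one of the exceptional residues in the definition of $\nu$-alternating. Hence there are at most $2\nu$ paths.

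From a path with $\ell$ elements take the first $\lfloor(\ell-1)/4\rfloor$ disjoint consecutive pairs, skip one element, and take as many pairs again. At most four elements are left. Half of the pairs have signs $(+,-)$ and half have signs $(-,+)$. Pairs of the first kind are the increments of a function $\one_J$, and pairs of the second kind are the increments of a function $-\one_I$, with $|I|=|J|=c$. Matching the two kinds gives at most $|A\triangle(A+\delta)|/4$ \emph{main} terms.

Subtract the main terms from $D$. The remainder $D'$ has sum zero, and $\sum_t|D'(t)-D'(t-1)|\le8\nu+2$. So the sets $\{D'\ge i\}$ and $\{D'\le-i\}$, for $i\ge1$, consist of at most $4\nu+1$ intervals altogether. The positive and the negative intervals have the same total length. Cutting them into pieces of matching lengths expresses $D'$ as a sum of at most $4\nu+1$ \emph{extra} terms.

To cancel a term, take an inbound route whose first day in $V_j$ is $t$. Put it in $V_j$ during a copy of $I$ before day $t$, and in $V_{j+1}$ during a copy of $J$ that starts on day $t$ or later. Do the same to all its shifts by multiples of $p$. This preserves the number of days that the route spends in each city, and it subtracts $\one_J-\one_I$ from $D$.

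For a main term, $J$ starts on a day $t$ with $t+P\in A$. Use the inbound route with arrival day $t+P$, this copy of $J$, and a copy of $I$ in the $2p$ days before $t$. The route crosses $e_j$ at most two more times than before. Different main terms use different routes.

Give all extra terms to the solitary route. For the $i$th one, use the $i$th block of $2p$ days before its crossing and the $i$th block after it. Each extra term adds at most four crossings.

All changes lie within $2p(4\nu+1)<p^2/2$ days of the original crossing of $e_j$. Changes for different segments therefore do not interfere. Per period, $e_j$ is crossed at most $\frac12|A\triangle(A+\delta)|+20\nu$ additional times. Summing over the short segments gives property 3.
\end{proof}

The routes must now be placed in a complete tournament. The \emph{core} consists of the $m+p$ teams outside $O$ together with enough hub teams to make $2g$ teams in all.

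\begin{lemma}\label{core}
The core has a schedule without repeaters in which every team from outside $H$ visits the teams of $H$ on consecutive days, and the teams of $H$ play all their games outside $H$ at the end. On the first $p$ days the teams of $H$ play a single round robin, while one hub team $y_0$ visits the idle team.
\end{lemma}

\begin{proof}
Write $2g=bp+2$, where $b\ge4$ is even. Set aside two hub teams $y_0,y_1$. Split the rest into blocks $B_i$, $i\in\Z_b$, with $B_0$ the teams of $H$. Index the members of each block by $\Z_p$. There are stages $\sigma=0,\dots,2b-1$, each with days $d=0,\dots,p-1$.

In stage $\sigma$, distinct blocks $B_i$ and $B_j$ meet if $i+j\equiv\sigma\pmod b$. Arrange the meeting so that members with equal indices play on day $1$. If $\sigma=2i$, the blocks $B_i$ and $B_{i+b/2}$ have no partner. In each of them, members $d+x$ and $d-x$ play on day $d$, for $x=1,\dots,s$. Member $d$ hosts $y_0$ in the first block and $y_1$ in the second.

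For odd $\sigma<b$, the stages $\sigma$ and $\sigma+b$ contain the same two pairs of the form $B_i,B_{i+1}$. Modify the meeting of one pair in stage $\sigma$ and that of the other pair in stage $\sigma+b$. A pair containing $B_0$ is modified in the later stage. On day $d$ of a modified meeting, member $d+x$ of $B_i$ plays member $d-x$ of $B_{i+1}$ for every $x\ne0$. Member $d$ of $B_i$ visits $y_0$, and member $d$ of $B_{i+1}$ visits $y_1$.

For each $i$ this omits one game between each pair of equally indexed members of $B_i$ and $B_{i+1}$. Play these games on two additional days, one for even $i$ and one for odd $i$, placed just before and just after the last stage. The teams $y_0,y_1$ play each other on both days.

Every pair has now met twice. Let $B_0$ be the host in stages $1,\dots,b-1$, and choose the remaining venues so that each pair uses both. The statements about $H$ follow.

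It remains to exclude repeaters. Two regular meetings of the same blocks are $b$ stages apart, as are the two round robins of a block. The return game of a postponed game is on day $1$ of a stage, which is neither its first nor its last day. The teams $y_0,y_1$ meet member $d$ of a block only on day $d$ of a stage, and the two additional days are not consecutive.
\end{proof}

\begin{lemma}\label{upper}
If $A$ is $\nu$-alternating, then the instance has a schedule without repeaters of cost at most
\[
n\rho+\frac np\bigl(\cut(A)+41\nu W\bigr).
\]
\end{lemma}

\begin{proof}
Split the $N$ teams outside the core into groups $G_i$, $i\in\Z_K$, of size $g$. The schedule has three phases. We describe their outline first, and then specify the visits to the core in Phase 1.

Phase 1 has $K$ stages of $g$ days, with days numbered $0,\dots,N-1$. In stage $\sigma$ the groups $G_{\sigma-1}$ and $G_\sigma$ visit the core. The other groups meet in pairs $G_i,G_j$ with $i+j\equiv2\sigma-1\pmod K$. Thus groups of opposite parity meet twice, $K/2$ stages apart, except that consecutive groups meet once. Group $G_i$ visits the core during the \emph{window} $[ig,(i+2)g)$, taken modulo $N$.

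Phase 2 has $4g-2$ days. The core plays the schedule of Lemma~\ref{core}. Each group is split into an even number of sets of $p-1$ teams. Each set plays a round robin twice, in the same order. The sets of a group then play a round robin of meetings twice, in the same order. This takes $2g-2$ days. Consecutive groups hold their second meetings in the last $2g$ days.

Phase 3 has $K$ stages of $g$ days. The even groups, whose number $K/2$ is odd, play a round robin of meetings twice in the same order. So do the odd groups. In each stage the two idle groups host the two halves of the core, and the halves change sides after $K/2$ stages. In all phases, the two games of a pair are given opposite venues.

\emph{Visits to the cities $V_j$.} Reduce the routes of Lemma~\ref{routes} modulo $N$, which is a multiple of $p$. Number the resulting routes $0,\dots,N-1$ by arrival day. All days of route $i$ lie within $3m$ of day $i$. Give route $i$ to a team of the group with index $\lfloor(i-g/2)/g\rfloor$, one route per team. The route then lies in that team's window.

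For each $j$, join each of these teams to the days on which its route is in $V_j$. This bipartite graph is $|V_j|$-regular, so Proposition~\ref{konig} assigns the hosts in $V_j$.

\emph{Visits to $H$.} Index the teams of $H$ by $\Z_p$, and number the elements of $A$ from $1$ to $s$. On day $t$ of its stay, a solitary route visits team $t$. The two routes that arrive at the $x$th element of $A$ visit teams $t+x$ and $t-x$. Each route meets every host, and each host has one visitor a day.

The $p-1$ routes that arrive after day $N-p$ wrap around the end of the phase during their stay in $H$, which would force a second journey to $H$. We remove these stays by an exchange. Let $Y$ consist of the $p-1$ teams with routes $10m,\dots,10m+p-2$. Both $Y$ and the teams with wrapped stays belong to $G_{K-1}$. Their routes lie in $[7m,14m]$ and $[-4m,4m]$, respectively. Take $Y$ to be one of the sets used in Phase 2, and make the following changes.
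\begin{enumerate}
\item Delete the wrapped stays, and let their teams take over the stays of $Y$ in $H$.
\item Whenever teams $t+x$ and $t-x$ of $H$ have lost their visitors on day $t$, let them play each other. A wrapped stay covers every residue once, so these games form a single round robin of $H$.
\item Replace the round robin of $H$ on the first $p$ days of Phase 2, and the visits of $y_0$, by a meeting in which $Y\cup\{y_0\}$ visits $H$.
\item Move the $p$ displaced rounds of $Y$ to Phase 1. For $0\le t<p$, days $t$ and $N-p+t$ together have $s$ games inside $H$. Divide the $s$ games of round $t$ of $Y$ between these two days in the same numbers.
\end{enumerate}

\emph{Visits to the rest of the core.} Each team outside the core now has $2g-m-p$ free days in its window. On each day, $2g-m-p$ teams of the two visiting groups are free. By Proposition~\ref{konig}, these slots can be filled with their visits to the $2g-m-p$ hub teams of the core. This completes the schedule.

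The outline has no repeaters. The games moved inside $H$ have their return games in stage $b$ of the core schedule. A moved round of $Y$ is at least $p-2$ days from the other round with the same pairs. The return games of $Y$ against $H$ are in Phase 3. Hence the exchange creates no repeaters either.

\emph{Cost.} Every team moves into or out of $H$ exactly twice. Call a team exceptional if it is in the core, or in $Y$, or has a route that wraps around the end of Phase 1. There are at most $2g+m+2p\le3g$ such teams. Each changes city at most $4g$ times and so travels at most $2\Lambda+4gR$. Every other team travels the length of its route. The cost is therefore at most
\[
n\rho+\frac Np\bigl(\cut(A)+40\nu W\bigr)+12g^2R,
\]
and $12g^2R<n/p$.
\end{proof}

The next lemma shows that no schedule can avoid paying for a cut.

\begin{lemma}\label{lower}
Suppose that $\cut(A)\ge\Theta|A|/s$ for all $A\subseteq\Z_p$ with $|A|\le s$. Then every schedule, with or without repeaters, costs more than
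\[
n\rho+\frac np(\Theta-2W).
\]
\end{lemma}

\begin{proof}
Taking $|A|=s$ shows that $\Theta\le pW$. Fix a schedule and number its days $1,\dots,T$, where $T=2n-2$. \emph{Night $t$} is the move from day $t-1$ to day $t$.

\emph{Step 1: the cost in terms of crossings.} Each team moves into or out of $H$ a positive even number of times. If this number is two, the rest of its closed walk is a walk along the line that covers all its cities. The team then travels at least $\rho$, plus the length of a segment for each crossing of that segment after the first. If the number is at least four, the team travels at least $4\Lambda>\rho+nW$, and the lemma follows.

So assume that the number is always two. Then each outside team stays in $H$ for exactly $p$ consecutive days. Each team of $H$ is absent from $H$ for exactly $n-p$ consecutive days.

Call a hub team \emph{good} if it crosses each of $e_1$ and $e_{2p}$ once. Let $B\ge m+p$ be the number of all other teams. Let $E$ be the total length of the repeated crossings of short segments by good teams. The cost is at least
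\begin{equation}\label{account}
n\rho+M(B-m-p)+E.
\end{equation}

The walk of a good team along the line has ends $O$ and $V_1$, so it crosses every segment an odd number of times. Such a team is either \emph{inbound} or \emph{outbound}. An inbound team spends $m$ consecutive days in the cities $V_j$, the last $p$ of them in $V_1$, and then $p$ days in $H$. An outbound team does the reverse.

Let $u(t)$ and $v(t)$ count the inbound and the outbound teams that arrive in $H$ on day $t$. Let $a(t)$ count all outside teams that arrive on that day. For a good team that arrives on day $t$, define its \emph{nominal night} at $e_j$ to be $t-P_j$ if it is inbound and $t+p+P_j$ if it is outbound. If it crosses $e_j$ only once, it does so on its nominal night, because it has exactly $P_j$ games to play in $V_1,\dots,V_j$.

\emph{Step 2: full days.} Call a day \emph{full} if $H$ and $V_1$ each hold $p$ good teams. Fix one team of $H$, and let $\mathcal W$ be the set of days within $2p$ of a day on which it is in $H$. Then $\mathcal W$ consists of at most two intervals, and $n\le|\mathcal W|\le n+5p$.

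Each of the $n-B$ good teams spends $2p$ days in $H$ and $V_1$, all of them in $\mathcal W$. These two cities hold at most $2p$ good teams at a time. So the number of days of $\mathcal W$ that are not full is at most
\[
2p\bigl(|\mathcal W|-(n-B)\bigr)\le12pB.
\]
Hence there are at least $n-12pB$ full days, and they form at most $12pB+2$ maximal intervals. Call such an interval a \emph{run} if it has at least $10m$ days.

\emph{Step 3: the arrivals in a run.} Within a run we have $a=u+v$. The number of visitors in $H$ is constantly $p$. Thus $a$ has period $p$, and its sum over a period is $p$. The number of good teams in $V_1$ is constant too, which gives
\[
u(t+p)-u(t)+v(t-p)-v(t-2p)=0
\]
whenever all these days are in the run. Substituting $v=a-u$ shows that $u(t)-u(t-2p)$ has period $p$. If this integer were nonzero for some $t$, then $u$ would change by more than $p$ within $2p(p+1)$ days. That is impossible, since $0\le u\le p$ and the run has more than $2p(p+3)$ days. Therefore $u$ and $v$ have period $2p$ throughout the run.

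We claim that $a(t)$ is odd for exactly one residue modulo $p$. All teams of $H$ are in $H$ during the run. It cannot be that one of them is absent before the run and another after it, since two disjoint absences leave only $2p-2$ days. So all of them are in $H$ from day $1$ to the end of the run, or from the start of the run to day $T$.

On each of those days the number of visitors in $H$ is odd, because $p$ is odd and the teams in a city play in pairs. This number changes by $a(t)-a(t-p)$ on night $t$, so $a(t)\equiv a(t-p)\pmod2$ between consecutive such days. In the first case $a(1)$ is odd and $a(t)=0$ for $t\le0$, so the odd residue is that of $1$. In the second case $a(T-p+1)$ is odd and $a(t)=0$ for larger $t$, so it is that of $T+1$. This proves the claim.

Regard $a$ as a function on $\Z_p$, and put $x=\lfloor a/2\rfloor$. Then $\sum_tx(t)=s$, so the sizes of the sets $A_i=\{t:x(t)\ge i\}$, $i\ge1$, add up to $s$. By the hypothesis,
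\begin{equation}\label{layers}
\sum_\delta w_\delta\sum_{t\in\Z_p}|a(t+\delta)-a(t)|
\ \ge\ 2\sum_i\cut(A_i)-2W\ \ge\ 2(\Theta-W).
\end{equation}

\emph{Step 4: the detours.} Call a day \emph{inner} if it lies in a run, at distance at least $3m$ from both ends. On an inner day $t$ the number of good teams in $V_1,\dots,V_{2p}$ is
\[
\sum_{i=1}^m\bigl(u(t+i)+v(t-p+1-i)\bigr)=m,
\]
since $2p$ divides $m$. These cities have only $m$ hosts, so each $V_j$ holds exactly $|V_j|$ good teams.

On a night $t$ between two inner days, the net flow of good teams towards $V_1$ is therefore the same across every segment. It equals the net flow from $V_1$ to $H$, which is $f_0(t)$ in the notation
\[
f_P(t)=u(t+P)-v(t-p-P).
\]
If every good team crossed $e_j$ just once, on its nominal night, the net flow across $e_j$ would be $f_{P_j}(t)$. A team that crosses $k\ge3$ times accounts for at most $k+1\le2(k-1)$ of the difference, summed over all nights. Hence $e_j$ has at least
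\begin{equation}\label{flow}
\frac12\sum_t|f_{P_j}(t)-f_0(t)|
\end{equation}
repeated crossings by good teams, where the sum is over all nights between inner days.

Consider a block of $2p$ consecutive such nights and the segments $e_{2\delta},e_{2\delta+1}$. Put $P=P_{2\delta}$ and $z(t)=u(t)+v(t-p)$. By~\eqref{residues} and periodicity,
\[
f_{P_{2\delta}}(t)-f_{P_{2\delta+1}}(t)=z(t+P)-z(t-P),
\qquad z(t)+z(t+p)=2a(t).
\]
By the triangle inequality, the contributions of the block to~\eqref{flow} for these two segments add up to at least
\[
\frac12\sum_{t\in\Z_{2p}}|z(t+P)-z(t-P)|
\ \ge\ \sum_{t\in\Z_p}|a(t+P)-a(t-P)|
\ =\ \sum_{t\in\Z_p}|a(t+\delta)-a(t)|.
\]
By~\eqref{layers}, each block contributes at least $2(\Theta-W)$ to $E$.

Packing disjoint blocks wastes at most $10m$ days of each maximal interval of full days. The blocks thus cover at least $n-12pB-10m(12pB+2)\ge n-200pmB$ nights. Using $\Theta\le pW$ and $M=200pmW$, we obtain
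\[
E\ \ge\ \frac np(\Theta-W)-MB.
\]
(If $\Theta<W$, this holds simply because $E\ge0$.) Substitute into~\eqref{account}. The lemma follows, since $M(m+p)<Rg<n/p$.
\end{proof}

\section{NP-hardness of UTTP on a circle}\label{hardness}

We can now state the main result.

\begin{thm}\label{main}
With or without the no-repeaters constraint, UTTP is strongly NP-hard in each of the following settings.
\begin{enumerate}
\item The teams lie at distinct points of a circle, not necessarily evenly spaced, and distances are measured along the circle.
\item Teams may share a city, the cities are integer points of the plane, all but one of them lie on a line, and Euclidean distances are rounded to the nearest integer.
\end{enumerate}
In particular, neither case has a fully polynomial-time approximation scheme unless $\mathrm P=\mathrm{NP}$.
\end{thm}

What remains is to show that the hypotheses of Lemmas~\ref{upper} and~\ref{lower} are hard to tell apart.

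\begin{lemma}\label{circulant}
Given a graph $G$ and an odd integer $k$ with $3\le k\le|V(G)|$, one can compute in polynomial time a weighted circulant graph, an integer $1\le\nu\le p/100$ and a number $\Theta$ such that $p$ and $W$ are polynomially bounded and the following hold.
\begin{enumerate}
\item If $G$ has a $k$-clique, then some $\nu$-alternating set $A$ has $\cut(A)\le\Theta-100\nu W$.
\item Otherwise $\cut(A)\ge\Theta|A|/s$ whenever $|A|\le s$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: cliques in a cyclic group.} This step follows the idea of~\cite{CGV}. Let $G'$ have the vertices $(i,v)$ with $0\le i<k$ and $v\in V(G)$. Join $(i,v)$ to $(i',v')$ if $i\ne i'$ and $vv'\in E(G)$. Then $G'$ has a $k$-clique if and only if $G$ does.

Number the vertices of $G'$ by $r=1,\dots,n'$, and put $\beta=3n'^2+1$. If $(i,v)$ has number $r$, give it the label
\[
i+3k(r+\beta r^2+\beta^2r^3).
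\]
We identify vertices with their labels. A sum of three labels determines the first three power sums of their numbers, and hence the labels themselves as a multiset. Let $q$ be the least odd multiple of $k$ that exceeds three times every label. Let $\mathcal D\subseteq\Z_q$ be the set of differences of adjacent vertices. It contains no multiple of $k$.

Suppose that $z_0,\dots,z_{k-1}\in\Z_q$ have all their pairwise differences in $\mathcal D$. We claim that $G'$ has a $k$-clique. For $i\ge1$ write $z_i-z_0=b_i-a_i$ with $a_i,b_i$ adjacent. For distinct $i,j\ge1$ write $z_i-z_j=f-e$ with $e,f$ adjacent. Then $\{b_i,a_j,e\}=\{a_i,b_j,f\}$ as multisets.

If $b_i=b_j$, then $a_i\ne a_j$, and so $\{a_i,a_j\}=\{e,f\}$. Otherwise $b_i=f$, and it follows that $a_i=a_j$ and $b_j=e$. So any two of the pairs $(a_i,b_i)$ agree in one coordinate and are adjacent in the other. The coordinate of agreement must be the same for all pairs. The common vertex and the $k-1$ other vertices then form a clique, as claimed.

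\emph{Step 2: a quadratic form.} For $y\in[-1,1]^{\Z_q}$ define
\[
F(y)=\sum_{a,b:\ b-a\in\mathcal D}(y_a+y_{a+k})(y_b+y_{b+k})-4q\sum_ay_ay_{a+k}.
\]
We can write $F(y)=\sum_d\kappa(d)\sum_ay_ay_{a+d}$ with integers $|\kappa(d)|\le4q$ and $\kappa(0)=0$. Thus $|F|\le4q^3$. Moreover $F$ is multilinear, so its maximum is attained at a $\pm1$ vector.

For such a vector let $S=\{a:y_a=y_{a+k}\}$. Each residue class modulo $k$ is an odd cycle under $a\mapsto a+k$, so $|S|\ge k$. We have
\[
F(y)=4\!\!\sum_{\substack{a,b\in S\\ b-a\in\mathcal D}}\!\!y_ay_b-8q|S|+4q^2
\ \le\ 4|S|(|S|-1)-8q|S|+4q^2.
\]
The right side strictly decreases in $|S|$ for $|S|\le q$. Let $F^*$ be its value at $|S|=k$.

If $F(y)=F^*$, then $S$ consists of $k$ elements with pairwise differences in $\mathcal D$. By Step 1 and integrality, $F\le F^*-1$ on the whole cube when $G$ has no $k$-clique.

Conversely, a $k$-clique of $G'$ has one label $a$ in each residue class modulo $k$. Set $y_a=y_{a+k}=1$ and alternate the signs around the rest of that class. The resulting vector $y^*$ has $F(y^*)=F^*$.

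\emph{Step 3: alternating sets.} Put $h=10^5q^3$, $Q=16q^3h+1$, $p=qQ$ and $\nu=2q$. As $q$ and $Q$ are coprime, we identify $\Z_p$ with $\Z_q\times\Z_Q$. For $A\subseteq\Z_p$ let $X=2\one_A-1$, and define
\[
y^{(j)}_a=\frac1h\sum_{i=0}^{h-1}(-1)^iX(a,j+i),\qquad
\Phi(A)=h^2\sum_{j\in\Z_Q}F\bigl(y^{(j)}\bigr).
\]
Expanding gives $\Phi(A)=\sum_\delta\lambda_\delta\sum_tX(t)X(t+\delta)$. Here $\lambda_{(d,i)}=(-1)^i(h-|i|)\kappa(d)$ for $|i|<h$, and all other coefficients are zero. The coefficients are integers of absolute value at most $\mu:=4qh$. Put
\[
C(A):=\sum_\delta\lambda_\delta|A\triangle(A+\delta)|
=\frac12\Bigl(p\sum_\delta\lambda_\delta-\Phi(A)\Bigr),
\qquad
C_0:=\frac12\Bigl(p\sum_\delta\lambda_\delta-h^2Q(F^*-1)\Bigr).
\]
If $G$ has no $k$-clique, then $C(A)\ge C_0$ for every $A$.

If $G$ has a $k$-clique, take $X(a,j)=(-1)^jy^*_a$ for $j=1,\dots,Q-1$. On the layer $j=0$, let $X$ equal $1$ at exactly $(q-1)/2$ points, none of them the origin. The corresponding set $A$ is $\nu$-alternating with $c=(0,1)$. All but $h$ of the vectors $y^{(j)}$ equal $\pm y^*$. Hence
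\[
\Phi(A)\ge h^2(QF^*-8q^3h)\ge h^2Q\bigl(F^*-\tfrac12\bigr),
\]
which gives $C(A)\le C_0-h^2Q/4$.

\emph{Step 4: positive weights.} Put $w_\delta=6\mu+\lambda_\delta$ for $\delta\ne0$, and $\Theta=12\mu s(p-s)+C_0$. Since $\sum_\delta|A\triangle(A+\delta)|=2|A|(p-|A|)$, we have
\[
\cut(A)=12\mu|A|(p-|A|)+C(A),\qquad |C(A)|\le2\mu|A|(p-|A|).
\]
Also $W\le7\mu p=28q^2hQ$, so $100\nu W\le h^2Q/4$. This proves statement 1.

For statement 2 let $C_1=\min_AC(A)$. Then $C_0\le C_1\le0$ and $C_1\ge-\mu p^2/2$. Let $1\le r=|A|\le s$. Then
\[
\frac{\cut(A)}r-\frac\Theta s\ \ge\ 12\mu(s-r)+\Bigl(\frac{C(A)}r-\frac{C_1}s\Bigr).
\]
We bound the bracket using $p\le3s$. If $r\ge s/2$, it is at least $C_1(s-r)/(rs)\ge-9\mu(s-r)$. If $r<s/2$, it is at least $-2\mu p\ge-12\mu(s-r)$. In both cases the right side is nonnegative.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}

We reduce from the clique problem of Proposition~\ref{karp}. We may assume that $3\le k\le|V(G)|$. We may also assume that $k$ is odd, by adding a vertex adjacent to all others and increasing $k$ if necessary.

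Apply Lemma~\ref{circulant} and then the construction of Section~\ref{construction}. The number of teams and all distances are polynomial in the size of $G$. Put
\[
Z=n\rho+\frac np(\Theta-2W).
\]
If $G$ has a $k$-clique, Lemma~\ref{upper} gives a schedule without repeaters of cost at most $n\rho+\frac np(\Theta-59\nu W)\le Z$. If it has none, Lemma~\ref{lower} shows that every schedule costs more than $Z$, even when repeaters are allowed. It remains to realize the distances in the two settings.

For setting 2, put the line on the horizontal axis between $(0,0)$ and $(R,0)$, and put $H$ at $(0,\Lambda)$. Every distance from $H$ lies between $\Lambda$ and $\Lambda+R^2/(2\Lambda)$. Since $\Lambda=nR>R^2$, it rounds to $\Lambda$, as the construction permits.

For setting 1, let the line be an arc of a circle of circumference $2\Lambda+R$, and put $H$ at the midpoint of the complementary arc. The distances again have the required form.

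Finally we separate the teams. Enlarge the circle by the factor $5n^3$, and move the teams of each city clockwise by distinct integers in $[0,n)$. This changes each distance by less than $n$, and hence the cost of each schedule by less than $2n^3$. The original optimum is an integer. It can therefore be recovered by dividing the new optimum by $5n^3$ and rounding.

In both settings the costs are polynomially bounded integers, so a fully polynomial-time approximation scheme would find the optimum in polynomial time. \qed

\end{document}
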